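# Stability and Error Analysis of Generalized Langevin Equations with HiPPO Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Langevin equations in which the velocity history is replaced by its HiPPO projection onto $N$ Legendre polynomials. The resulting kernel is not translation invariant and lies outside the existing error analysis. We prove that this closure is passive for every completely monotone kernel and every $N$. This gives trajectory bounds for first- and second-order equations with no restriction on the strength or integrability of the memory. For general scalar kernels in the first-order equation, we find a necessary and sufficient condition for uniform stability in terms of the Hankel transform of the kernel. When it holds, the mean-square error is asymptotically an explicit function of $N^2/t$, uniformly in time. It can fail for stable equations. Negative monotone memory is tolerated only up to half of the exact threshold, and positive definite kernels can produce variance of size $e^{cN^2}$.

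## 1 Introduction

A generalized Langevin equation (GLE) models a coarse-grained variable whose friction depends on its entire past. Given a kernel $K:[0,\infty)\to\mathbb R^{d\times d}$, write $\mathcal Kv(t)=\int_0^tK(t-s)v(s)\,ds$. We work with the two white-noise models of Lang and Lu [1], with friction $\gamma>0$ and Brownian motion $B$.

- The *first-order GLE*:
$$dV_t=-\big(\gamma V_t+\mathcal KV(t)\big)dt+\sigma\,dB_t.\tag{1.1}$$
- The *second-order GLE*:
$$dX_t=V_t\,dt,\qquad dV_t=-\big(\gamma V_t+\nabla U(X_t)+\mathcal KV(t)\big)dt+\sigma\,dB_t.\tag{1.2}$$

Lang and Lu bound the trajectory error caused by an approximate kernel $\tilde K(t,s)$. They name the HiPPO framework [2] as a reason to allow two time variables. We ask what happens when the approximation is the HiPPO approximation itself.

The scaled Legendre version of HiPPO (LegS) stores the orthogonal projection $\Pi_{N,t}v$ of $v|_{[0,t]}$ onto polynomials of degree less than $N$. With $P_n$ the Legendre polynomials, put
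$$c_n(t)=\frac1t\int_0^tP_n(2s/t-1)v(s)\,ds,\qquad S_n=\sum_{j<n}(2j+1)c_j .$$
In this normalization, the LegS equation [2, Theorem 2] reads
$$t\dot c_n=v-(n+1)c_n-S_n.\tag{1.3}$$
Evaluating the memory term on the stored history gives
$$\mathcal K_Nv(t)=\int_0^tK(t-s)\,\Pi_{N,t}v(s)\,ds=\sum_{n<N}(2n+1)m_n(t)c_n(t),\qquad m_n(t)=\int_0^tK(u)P_n(1-2u/t)\,du .$$
This operator has the kernel
$$\tilde K_N(t,s)=\frac1t\sum_{n<N}(2n+1)m_n(t)P_n(2s/t-1),\qquad \|\tilde K_N(t,s)\|\le\frac{N^2}t\int_0^t\|K\|.\tag{1.4}$$

The *HiPPO closure* is (1.1) or (1.2) with $\mathcal K_N$ in place of $\mathcal K$. It is a Markov system with $Nd$ auxiliary variables, and we mark its solution with a tilde. The two equations always share the same Brownian motion and the same square-integrable initial data, independent of $B$.

**Remark 1.1.** The estimates of [1] require $\sup_t\int_0^t\|\tilde K(t,s)\|^2/h(t-s)\,ds<\infty$ for an integrable weight $h$. By Cauchy–Schwarz, this forces $\int_0^{t/2}\|\tilde K(t,s)\|\,ds\to0$. If $K$ is integrable and $\int K\ne0$, then $m_n(t)\to\int K$, and the same integral for $\tilde K_N$ has a positive limit. So no weight makes those estimates applicable, however large $N$ is.

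### 1.1 Main contributions

**Theorem 1.2 (Informal main result).**

1. For a completely monotone kernel, every HiPPO closure dissipates energy. The trajectory error is controlled by two Legendre moments of the kernel (Theorems 2.1, 3.1 and 4.1).
2. For a scalar kernel $k$, let $g(y)=\int_0^\infty k(u)J_0(2\sqrt{yu})\,du$. The closures of (1.1) are stable uniformly in large $N$ if and only if
$$z+\gamma+\frac1z\int_0^ae^{-y/z}g(y)\,dy$$
is bounded away from zero for $a>0$ and $\operatorname{Re}z>0$. A zero forces variance at least $e^{cN^2}$ at time $N^2/a$ (Theorem 3.2).
3. In the stable case, the mean-square error equals $\mathcal E(N^2/t)+o(1)$ uniformly in $t$, with $\mathcal E$ explicit (Theorem 3.3).
4. Negative monotone memory leaves (1.1) stable when $\|k\|_1<\gamma$. For the closures the threshold is $\gamma/2$. Between the two thresholds, the variance grows with a power of $t$ proportional to $N^2$ (Theorem 3.5).

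### 1.2 Related works

**Error analysis and Markovian closures.** The closest work is [1], which treats memory that is small relative to the dissipation. Time-invariant closures by sums of exponentials are studied in [5, 6], and optimal mode counts for a related forecasting problem in [7]. Compression of the history on a window of fixed length appears in [8] for delay equations and in [9] for the GLE.

**HiPPO.** For a prescribed $L$-Lipschitz signal, [2, Proposition 6] bounds the reconstruction error by $O(tL/\sqrt N)$. Well-posedness and discretization of (1.3) are treated in [3], and recent variants in [4]. In a GLE the signal is rough and is itself driven by the reconstruction, so reconstruction bounds do not decide stability.

**Tools.** The isometry (2.5) is classical. For $N=1$ it appears in [10], and in general it underlies noncanonical representations of Brownian motion [11, 12]. Passivity of completely monotone convolution kernels is also classical [13]. The freezing argument in Section 3.2 follows the idea of limit operators [14]. The Lyapunov function in Section 4 is of the type used in [1, 15].

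**Positioning.** To our knowledge, the passivity of the closure, the stability criterion, the error profile and the halved threshold are new.

**Notations.** We write $M[x]=x\cdot Mx$. The symbol $\|\cdot\|_T$ denotes both the norm of $L^2(0,T)$ and the operator norm on it. A hat denotes the Laplace transform. A causal operator $\mathcal A$ is *passive* if $\int_0^Tv\cdot\mathcal Av\,dt\ge0$ for all $T$ and $v$.

**Outline.** Section 2 develops the operator identities. Sections 3 and 4 treat first- and second-order equations. Section 5 works out three examples.

## 2 Preliminary on HiPPO operators

We use two classes of kernels.

**Assumption 1 (complete monotonicity).** $K(u)=\int_{[0,\infty)}e^{-\lambda u}\mu(d\lambda)$, where $\mu$ is a finite measure with values in the symmetric positive semidefinite matrices.

**Assumption 2.** $d=1$, and $K=k$ is absolutely continuous with $k(\infty)=0$ and $\int_0^\infty(1+u)|k'(u)|\,du<\infty$. We then put $\bar k(u)=\int_u^\infty|k'|$ and $\kappa=\int_0^\infty k$.

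Define
$$Q_N(x)=\tfrac12(P_N+P_{N-1})(1-2x),\qquad \delta_N(T)=\tfrac12\|m_{N-1}(T)+m_N(T)\|.$$

**Theorem 2.1 (Passivity and consistency).** Let $N\ge1$ and $T>0$.

(i) Under Assumption 1, $\mathcal K_N$ is passive and $\|\mathcal K-\mathcal K_N\|_T\le\delta_N(T)$.

(ii) Under Assumption 2, $\|\mathcal K-\mathcal K_N\|_T\le\|\bar k\|_1$.

We first factor $\mathcal K-\mathcal K_N$ through a contraction. We then prove passivity by an exact energy identity, and finally describe the limit $N^2/t\to a$.

### 2.1 The residual transform

**Lemma 2.2.** We have $Q_N(0)=1$, $Q_N(1)=0$, $|Q_N|\le1$ on $[0,1]$, and
$$Q_N(x)=\sum_{j\ge0}\frac{(-x)^j}{j!^2}\prod_{i<j}(N^2-i^2),\qquad (1-x)(xQ_N')'=-N^2Q_N,\tag{2.1}$$
$$Q_N'(x)=-\sum_{n<N}(2n+1)P_n(1-2x),\qquad 2xQ_N'(x)=N(P_N-P_{N-1})(1-2x).\tag{2.2}$$
There is an absolute constant $C$ such that, for $s,u>0$ and $t=s+u$,
$$|Q_N(u/t)|\le C\Big(\frac s{N^2u}\Big)^{1/4},\qquad \frac{|Q_N''(u/t)|}{t^2}\le C\min\Big\{\frac{N^4}{s^2},\Big(\frac{N^2}s\Big)^{3/4}u^{-5/4}\Big\}.\tag{2.3}$$

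*Proof.* Averaging the series of $P_N(1-2x)$ and $P_{N-1}(1-2x)$ gives $Q_N={}_2F_1(-N,N;1;\cdot)$, and hence (2.1). The formulas (2.2) are standard Legendre recurrences. In terms of Jacobi polynomials,
$$Q_N=(1-x)P^{(0,1)}_{N-1}(1-2x),\qquad Q_N''=N(N+1)P_{N-2}^{(2,1)}(1-2x).$$
Now use $|P^{(2,1)}_{N-2}|\le\binom N2$ together with
$$|P_n^{(\alpha,\beta)}(1-2x)|\le C_{\alpha,\beta}(n+1)^{-1/2}x^{-\alpha/2-1/4}(1-x)^{-\beta/2-1/4}\qquad(\alpha,\beta\ge0).$$
Both bounds are in [16, Theorems 7.32.1 and 7.32.2]. ∎

For a symmetric $C^1$ matrix function $M(t)$, equation (1.3) and $(2n+1)c_n=S_{n+1}-S_n$ give
$$\frac d{dt}\Big((2n+1)tM[c_n]\Big)=2(2n+1)\,v\cdot Mc_n-M[S_{n+1}]+M[S_n]+\frac{t\dot M[S_{n+1}-S_n]}{2n+1}.\tag{2.4}$$
Define the residual transform and an error kernel by
$$\mathcal R_Nv(t)=v(t)-S_N(t)=v(t)+\frac1t\int_0^tQ_N'(u/t)v(t-u)\,du,$$
$$D_N(r,\tau)=-\int_0^rQ_N(u/r)K'(\tau+u)\,du,\qquad \mathcal D_Nh(t)=\int_0^tD_N(r,t-r)h(r)\,dr.$$

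**Lemma 2.3.** Under either assumption, $\|\mathcal R_N\|_T\le1$ and $\mathcal K-\mathcal K_N=\mathcal D_N\mathcal R_N$.

*Proof.* Summing (2.4) with $M=I$ gives $\frac d{dt}\|\Pi_{N,t}v\|_t^2=|v|^2-|v-S_N|^2$. Therefore
$$\|\mathcal R_Nv\|_t^2=\|v-\Pi_{N,t}v\|_t^2.\tag{2.5}$$
Polarization gives $\langle w,v-\Pi_{N,t}v\rangle=\langle\mathcal R_Nw,\mathcal R_Nv\rangle$ in $L^2(0,t)$. Integration by parts gives $\mathcal R_Nw(r)=\int_0^rQ_N(u/r)w'(r-u)\,du$. Apply both formulas to each row of $w(s)=K(t-s)$. ∎

### 2.2 Proof of Theorem 2.1

Part (ii) follows from Lemma 2.3 and $|D_N(r,\tau)|\le\bar k(\tau)$.

For part (i), Rodrigues' formula and $n$ integrations by parts give
$$m_n(t)=\int\left(\frac{\lambda^n}{n!}\int_0^te^{-\lambda u}u^n\Big(1-\frac ut\Big)^ndu\right)\mu(d\lambda).\tag{2.6}$$
The inner expression is nonnegative and nondecreasing in $t$. Hence $m_n\succeq0$ and $b_n:=t\dot m_n\succeq0$. Differentiating $m_{n-1}+m_n=2\int_0^tQ_n(u/t)K(u)\,du$ and using (2.2), we obtain
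$$b_{n-1}+b_n=n(m_{n-1}-m_n).\tag{2.7}$$

Let $v$ be continuous and set $\Psi=\sum_{n<N}(2n+1)t\,m_n[c_n]$. Sum (2.4) with $M=m_n$. Summation by parts and (2.7) yield
$$2v\cdot\mathcal K_Nv-\dot\Psi=m_N[S_N]+\sum_{n=1}^N\frac{(b_{n-1}+b_n)[S_n]}n-\sum_{n=0}^{N-1}\frac{b_n[S_{n+1}-S_n]}{2n+1}.$$
The terms containing $b_0$ cancel because $S_0=0$. For $1\le n<N$, the terms containing $b_n$ form a square, since
$$\frac{b[x]}n+\frac{b[y]}{n+1}-\frac{b[y-x]}{2n+1}=\frac{b[(n+1)x+ny]}{n(n+1)(2n+1)}.$$
We arrive at the energy identity
$$2v\cdot\mathcal K_Nv=\dot\Psi+\Big(m_N+\frac{b_N}N\Big)[S_N]+\sum_{n=1}^{N-1}\frac{b_n[(n+1)S_n+nS_{n+1}]}{n(n+1)(2n+1)}.\tag{2.8}$$
Since $\Psi\ge0$ and $\Psi(0+)=0$, integration proves passivity. It extends to $v\in L^2$ by density.

For the error bound, put $q(r,\lambda)=\int_0^rQ_N(u/r)e^{-\lambda u}du$. By (2.6), $q$ is nonnegative and nondecreasing in $r$. Since $D_N(r,\tau)=\int\lambda e^{-\lambda\tau}q(r,\lambda)\mu(d\lambda)$, for $r\le T$ we have
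$$0\preceq D_N(r,\tau)\preceq D_N(T,\tau),\qquad \int_0^\infty D_N(T,\tau)\,d\tau\preceq\tfrac12(m_{N-1}+m_N)(T).$$
Thus $2|x\cdot D_N(r,\tau)y|\le D_N(T,\tau)[x]+D_N(T,\tau)[y]$. Integrating gives $2|\langle h_1,\mathcal D_Nh_2\rangle|\le\delta_N(T)(\|h_1\|_T^2+\|h_2\|_T^2)$, and Lemma 2.3 finishes the proof. ∎

### 2.3 Frozen operators

Suppose Assumption 2 holds. For $0\le a<\infty$ let $j_a(u)=J_0(2\sqrt{au})$, so that $\hat j_a(z)=e^{-a/z}/z$. Define
$$\mathcal R^av=v+j_a'*v,\qquad D^a(\tau)=-\int_0^\infty j_a(u)k'(\tau+u)\,du,\qquad \mathcal D^av=D^a*v .$$
The transfer function of $\mathcal R^a$ is the inner function $e^{-a/z}$, so $\mathcal R^a$ is a causal isometry of $L^2(\mathbb R_+)$. Also $|D^a|\le\bar k$ and $\int D^a=\int kj_a=g(a)$. With $D^\infty=0$, the map $a\mapsto D^a\in L^1$ is continuous on $[0,\infty]$.

Let $k^a=k-D^a-D^a*j_a'$ be the kernel of $\mathcal K-\mathcal D^a\mathcal R^a$, and let $k^\infty=k$.

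**Lemma 2.4.**

(a) $\|\mathcal D_N\|_T\le\chi(T/N^2)$ for a nondecreasing function $\chi$ with $\chi(0+)=0$.

(b) Suppose $t\to\infty$ and $N^2/t\to a<\infty$. Then $Q_N(\cdot/t)\to j_a$ locally uniformly, with all derivatives. Moreover $D_N(t,u)\to D^a(u)$ and $\tilde K_N(t,t-u)\to k^a(u)$. In particular $|k^a|\le a\|k\|_1$.

(c) For $\operatorname{Re}z>0$ and $a<\infty$,
$$\hat k^a(z)=\hat k(z)-e^{-a/z}\hat D^a(z)=\frac1z\int_0^ae^{-y/z}g(y)\,dy.$$

*Proof.* For (a), use (2.3) and take $\chi(\varepsilon)=\int\min\{1,C(\varepsilon/u)^{1/4}\}\bar k(u)\,du$.

In (b), the first limit follows from the series (2.1). The second follows by dominated convergence, and the third by writing Lemma 2.3 in terms of kernels. The bound comes from (1.4).

The first equality in (c) is the definition of $k^a$. For $k=e^{-\lambda u}$ with $\operatorname{Re}\lambda>0$, we have $D^a=e^{-a/\lambda}k$ and $g(y)=e^{-y/\lambda}/\lambda$. Both expressions then equal
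$$\frac{1-e^{-a/z-a/\lambda}}{z+\lambda}.\tag{2.9}$$
Both are linear and continuous in $k'\in L^1((1+u)du)$. Exponentials span a dense subspace of this space, by uniqueness of the Laplace transform. ∎

## 3 Error analysis for first-order equations

### 3.1 Completely monotone kernels

**Theorem 3.1.** Under Assumption 1, for all $N$ and $t$,
$$\mathbb E|\tilde V_t|^2\le\mathbb E|V_0|^2+\frac{d\|\sigma\|^2}{2\gamma},\qquad \mathbb E|V_t-\tilde V_t|^2\le\delta_N(t)^2\Big(\frac{\mathbb E|V_0|^2}{4\gamma^2}+\frac{d\|\sigma\|^2}{2\gamma^3}\Big).$$

*Proof.* If $\dot v+\gamma v+\mathcal Av=f$ with $\mathcal A$ passive, then
$$|v(t)|^2+2\gamma\|v\|_t^2\le|v(0)|^2+2\|f\|_t\|v\|_t.$$
For $f=0$ this gives $|v(t)|\le|v(0)|$ and $\|v\|_t^2\le|v(0)|^2/(2\gamma)$. For $v(0)=0$ it gives $|v(t)|^2\le\|f\|_t^2/(2\gamma)$ and $\|v\|_t\le\|f\|_t/\gamma$.

Let $v$ and $\tilde v$ have the same data, with $\mathcal A=\mathcal K$ and $\mathcal A=\mathcal K_N$ respectively. Then $v-\tilde v$ solves the second equation with zero initial value and force $(\mathcal K_N-\mathcal K)v$. Hence
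$$|v(t)-\tilde v(t)|^2\le\delta_N(t)^2\|v\|_t^2/(2\gamma).$$

If a map $f\mapsto\int_0^tA(s)f(s)\,ds$ from $L^2$ to $\mathbb R^d$ has norm $c$, then $\mathbb E|\int_0^tA\sigma\,dB|^2\le dc^2\|\sigma\|^2$ by the Itô isometry. The contributions of $V_0$ and $B$ are orthogonal, so both bounds follow. ∎

### 3.2 A stability criterion

For the rest of this section, Assumption 2 holds and $\sigma\neq0$. Put
$$\mathcal L_N=\partial_t+\gamma+\mathcal K_N,\qquad \mathcal L^a=\partial_t+\gamma+k^a*,\qquad \Delta_a(z)=z+\gamma+\hat k^a(z).$$
Let $\rho_N$ be the largest constant such that $\|\mathcal L_Nv\|_T\ge\rho_N\|v\|_T$ for all $T$ and all $v\in H^1(0,T)$ with $v(0)=0$. Thus $1/\rho_N$ is the $L^2$ gain from force to velocity. Let
$$\rho=\inf\{|\Delta_a(z)|:\ 0<a<\infty,\ \operatorname{Re}z>0\}.$$
By continuity, including $a=0$ and $a=\infty$ does not change $\rho$.

The norm of a causal convolution on $L^2(\mathbb R_+)$ is the supremum of its transfer function over the right half-plane. Therefore
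$$\text{the analogue of }\rho_N\text{ for }\mathcal L^a\text{ equals }\inf_{\operatorname{Re}z>0}|\Delta_a(z)|.\tag{3.1}$$

For fixed $t$, let $\mathcal A^\dagger$ denote the adjoint of $\mathcal A$ on $L^2(0,t)$, conjugated by the reflection $s\mapsto t-s$. Let $\zeta_N$ solve $\dot\zeta+\gamma\zeta+\mathcal K_N^\dagger\zeta=0$ with $\zeta(0)=1$. Integration by parts gives
$$\tilde V_t=\zeta_N(t)V_0+\sigma\int_0^t\zeta_N(t-s)\,dB_s,\qquad v(t)=\int_0^t\zeta_N(t-s)\mathcal L_Nv(s)\,ds\quad\text{if }v(0)=0.\tag{3.2}$$

**Theorem 3.2.**

(i) $\liminf_{N\to\infty}\rho_N>0$ if and only if $\rho>0$.

(ii) Suppose $\Delta_a(z_0)=0$ for some $0<a<\infty$ and $\operatorname{Re}z_0>0$. Then there is $c>0$ such that $\mathbb E|\tilde V_{N^2/a}|^2\ge e^{cN^2}$ for all large $N$.

*Proof of (i).* Translate a test function on a fixed interval so that it starts at time $N^2/a$. Lemma 2.4(b) and (3.1) then give $\inf|\Delta_a|\ge\limsup\rho_N$. This proves necessity.

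Now let $\rho>0$. For $a>0$ and $0<|\omega|<1$, the equation $e^{-a/z}=\omega$ has solutions $z\to0$ in the right half-plane. Hence $|\gamma+\kappa-\omega g(a)|\ge\rho$ for all $|\omega|\le1$, that is,
$$|\gamma+\kappa|-\sup_a|g(a)|\ge\rho.\tag{3.3}$$
Suppose that, along a sequence $N\to\infty$, there are $T$ and $v$ with $v(0)=0$, $\|v\|_T=1$ and $\|\mathcal L_Nv\|_T\to0$. Limits of functions below are in the norm $\|\cdot\|_T$.

*Step 1: early times.* Fix $\varepsilon>0$ with $\chi(2\varepsilon)\le\rho/2$, and let $T'=\min(T,2\varepsilon N^2)$. Lemma 2.4(a) and (3.1) with $a=\infty$ give $\|\mathcal L_Nv\|_{T'}\ge\frac\rho2\|v\|_{T'}$. So $\|v\|_{T'}\to0$. Since $\mathcal K_N$ is uniformly bounded, also $\|\dot v\|_{T'}\to0$.

Multiply $v$ by a cutoff that rises linearly from $0$ to $1$ on $[\varepsilon N^2,2\varepsilon N^2]$. This changes $v$ by $o(1)$ in $H^1$, so we may assume $v=0$ on $[0,\varepsilon N^2]$. By causality, every function derived from $v$ below also vanishes there. Constants may now depend on $\varepsilon$.

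*Step 2: commutators.* On such functions, $[\partial_t,\mathcal D_N]$ has kernel $\partial_rD_N(r,\tau)$, where $\tau$ is the lag. Since $|xQ_N'|\le N$ by (2.2), this kernel is bounded by $\bar k(\tau)/(\varepsilon N)$.

By (2.1), $[\partial_t,\mathcal R_N]$ has kernel $N^2Q_N(u/t)/(ts)$, where $t=s+u$. By (2.3) it is bounded by $Cu^{-1/4}/(u+\varepsilon N^2)$, whose integral is $O(N^{-1/2})$. So both commutators tend to zero in norm.

Let $w(t)=\int_0^te^{s-t}v(s)\,ds$, so that $v=w+\dot w$ and both terms are bounded. Then $(1+\partial_t)\mathcal L_Nw=\mathcal L_Nv+o(1)$. Since $(1+\partial_t)^{-1}$ is a contraction,
$$\mathcal L_Nw\to0,\qquad \mathcal L_N\dot w=\mathcal L_Nv-\mathcal L_Nw\to0.\tag{3.4}$$

*Step 3: freezing.* We show that $\dot w\to0$. Take $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$. For $x\in\mathbb R$ put
$$\psi_x(t)=N^{-1/2}\psi\Big(\frac{t-x}N\Big),\qquad a(x)=\frac{N^2}{\max(x,\varepsilon N^2)}.$$
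Then $\int\|\psi_xh\|_T^2\,dx=\|h\|_T^2$. Write $h_x\approx h_x'$ when $\int\|h_x-h_x'\|_T^2\,dx\to0$.

Consider $\mathcal A_Nh(t)=\int A_N(s,t-s)h(s)\,ds$. Suppose that $|A_N(s,u)|\le\phi(u)$ for $s\ge\varepsilon N^2$, with $\phi\in L^1$. Suppose also that $A_N(s,u)\to A^a(u)$ whenever $N^2/s\to a$, with $A^a(u)$ continuous in $a$. Then, for bounded $h$,
$$\psi_x\mathcal A_Nh\approx A^{a(x)}*(\psi_xh).\tag{3.5}$$
Indeed, by Minkowski's inequality, moving $\psi_x$ inside the integral costs at most $\|h\|_T\int\phi(u)\min(2,Cu/N)\,du$. Freezing the kernel costs at most $\|h\|_T\int\sup|A_N(s,u)-A^{a(x)}(u)|\,du$, where the supremum is over $s\ge\varepsilon N^2$ and $|s-x|\le N$. Both costs tend to zero, by compactness of $[0,1/\varepsilon]$ and dominated convergence.

Formula (3.5) applies to $\mathcal K$ and $\mathcal D_N$. For $\mathcal R_N$ we first integrate by parts:
$$\mathcal R_N\dot w(t)=\dot w(t)-\frac{N^2}tw(t)+\int_0^t\frac{Q_N''(u/t)}{t^2}\,w(t-u)\,du .$$
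By (2.3), the last kernel is dominated by $C(1+u)^{-5/4}$, and by Lemma 2.4(b) it converges to $j_a''$. Likewise $\mathcal R^a\dot h=\dot h-ah+j_a''*h$. Since $\dot\psi_xh\approx0$ for bounded $h$, we get
$$\psi_x\mathcal R_N\dot w\approx\mathcal R^{a(x)}\partial_t(\psi_xw)\approx\mathcal R^{a(x)}(\psi_x\dot w).$$
With Lemma 2.3, these relations give $\psi_x\mathcal L_N\dot w\approx\mathcal L^{a(x)}(\psi_x\dot w)$. Apply (3.1) and integrate in $x$. This yields $\rho\|\dot w\|_T\le\|\mathcal L_N\dot w\|_T+o(1)\to0$.

*Step 4: zero frequency.* Now $\|w\|_T\to1$. The residual $e=\mathcal R_Nw$ satisfies $\|e\|_T\le\|w\|_T$, and $\dot e=\mathcal R_N\dot w+o(1)\to0$ by Step 2. So translating $w$ or $e$ by any fixed lag changes it by $o(1)$. Dominated convergence in the lag gives $\mathcal Kw=\kappa w+o(1)$ and $\mathcal D_Ne=g(N^2/t)\,e+o(1)$. Therefore
$$\mathcal L_Nw=(\gamma+\kappa)w-g(N^2/t)\,e+o(1).$$
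By (3.3), the right side has norm at least $\rho-o(1)$. This contradicts (3.4). ∎

*Proof of (ii).* Put $t_1=N^2/a$, $t_0=(1-\eta)t_1$ and $I=[t_0,t_1]$. Choose $\xi\in(0,\operatorname{Re}z_0)$ such that $\Delta_a$ has no zero on the line $\operatorname{Re}z=\xi$. Then $|\Delta_a(z)|\asymp1+|z|$ on this line.

Let $L^2_\xi$ and $H^1_\xi$ consist of the functions $v$ for which $e^{\xi(t_1-t)}v$ lies in $L^2(\mathbb R)$ and $H^1(\mathbb R)$, respectively. Acting on the whole line, $\mathcal L^a:H^1_\xi\to L^2_\xi$ is invertible, and the norm of its inverse does not depend on $N$.

Let $\mathcal A=\mathbf 1_I(\mathcal K_N-k^a*)\mathbf 1_I$. Its norm on $L^2_\xi$ is at most
$$\int_0^{\eta t_1}e^{-\xi u}\sup_{t,\,t-u\in I}|\tilde K_N(t,t-u)-k^a(u)|\,du .$$
By (1.4) and Lemma 2.4(b), this is as small as we wish for $\eta$ small and $N$ large.

The function $p(t)=e^{z_0(t-t_1)}$ satisfies $\mathcal L^ap=0$, and $\mathbf 1_Ip$ is bounded in $L^2_\xi$. Fix $\eta$ small. A Neumann series solves $q=-(\mathcal L^a)^{-1}\mathcal A(p+q)$, with $q$ so small in $H^1_\xi$ that $|q(t)|\le\frac12e^{\xi(t-t_1)}$. Then $y=p+q$ satisfies $|y(t_1)|\ge\frac12$, and $|y(t)|\le2e^{\xi(t-t_1)}$ for $t\le t_1$. On $I$ it solves
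$$\dot y+\gamma y+\mathcal K_N(\mathbf 1_Iy)=-k^a*(\mathbf 1_{(-\infty,t_0)}y)=O(e^{-\xi\eta t_1}).$$
So $v=\mathbf 1_I\,(y-y(t_0))$ has $|v(t_1)|\ge\frac14$ and $\|\mathcal L_Nv\|_{t_1}\le C\sqrt{t_1}\,e^{-\xi\eta t_1}$. By (3.2) and Cauchy–Schwarz,
$$\mathbb E|\tilde V_{t_1}|^2\ge\sigma^2\|\zeta_N\|_{t_1}^2\ge\sigma^2|v(t_1)|^2/\|\mathcal L_Nv\|_{t_1}^2\ge e^{cN^2}.\qquad∎$$

### 3.3 The error profile

**Theorem 3.3.** If $\rho>0$, then
$$\lim_{N\to\infty}\ \sup_{t>0}\Big|\,\mathbb E|V_t-\tilde V_t|^2-\mathcal E(N^2/t)\Big|=0,\qquad \mathcal E(a)=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\frac{|\hat D^a(i\omega)|^2}{|\Delta_\infty(i\omega)\Delta_a(i\omega)|^2}\,d\omega .$$

*Proof.* We have $|\Delta_a(z)|\asymp1+|z|$ uniformly in $a$. So $\mathcal E$ is continuous on $[0,\infty]$, and it suffices to prove convergence along sequences with $N^2/t\to a\in[0,\infty]$.

Let $\zeta^a\in H^1(\mathbb R_+)$ be the function with Laplace transform $1/\Delta_a$. With zero initial value, the inverse of $\partial_t+\gamma+\mathcal K_N^\dagger$ is $(\mathcal L_N^{-1})^\dagger$. By Theorems 3.2(i) and 2.1(ii), it is bounded from $L^2$ to $H^1$, uniformly in large $N$. Hence
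$$\|\zeta_N-\zeta^a\|_{H^1(0,t)}\le C\|(\mathcal R_N^\dagger\mathcal D_N^\dagger-\mathcal R^a\mathcal D^a)\zeta^a\|_t ,\tag{3.6}$$
where the second operator is absent if $a=\infty$. In that case the right side tends to zero by Lemma 2.4(a).

If $a<\infty$, then $t\to\infty$, and $\mathcal D_N^\dagger\zeta^a\to\mathcal D^a\zeta^a$ in $L^2$ by dominated convergence. For $h\in L^2(\mathbb R_+)$, Lemma 2.4(b) gives $\mathcal R_N^\dagger h\to\mathcal R^ah$ in $L^2_{\rm loc}$. Since $\|\mathcal R_N^\dagger h\|_t\le\|h\|_{L^2}=\|\mathcal R^ah\|_{L^2}$, the convergence holds in $L^2$. So (3.6) tends to zero in this case too.

In particular $\zeta_N(t)-\zeta^a(t)\to0$. By (3.2) and its analogue for (1.1),
$$\mathbb E|V_t-\tilde V_t|^2=|\zeta^\infty(t)-\zeta_N(t)|^2\,\mathbb E|V_0|^2+\sigma^2\|\zeta^\infty-\zeta_N\|_t^2\ \longrightarrow\ \sigma^2\|\zeta^\infty-\zeta^a\|^2_{L^2(\mathbb R_+)}.$$
The limit is $\mathcal E(a)$ by Plancherel's theorem. ∎

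Here $\mathcal E(\infty)=0$ and $\Delta_0(z)=z+\gamma$. A stable closure is therefore accurate for $t\ll N^2$, while for $t\gg N^2$ its error is that of discarding the memory altogether.

**Corollary 3.4.** Let $k\ne0$ be integrable and satisfy Assumption 1. Then $\rho>0$, and $\mathcal E(a)\asymp g(a)^2$ uniformly in $a\ge0$. Along any sequence with $t\to\infty$ and $N^2/t\to a<\infty$, the mean-square error tends to $\mathcal E(a)$ and $\delta_N(t)\to g(a)$. In this regime the error bound of Theorem 3.1 is thus sharp up to a constant independent of $a$.

*Proof.* Passivity gives $\rho_N\ge\gamma$ for every $N$. Hence $\rho>0$, and the preceding proof applies even when $N$ stays bounded. The limit of $\delta_N$ follows from Lemma 2.4(b).

The measure $\mu(d\lambda)/\lambda$ has mass $\kappa$, and
$$\hat D^a(i\omega)=\int e^{-a/\lambda}\frac{\lambda}{\lambda+i\omega}\,\frac{\mu(d\lambda)}\lambda .$$
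Both $e^{-a/\lambda}$ and $\lambda^2/(\lambda^2+\omega^2)$ are nondecreasing in $\lambda$. Chebyshev's association inequality, applied to the real part, gives
$$g(a)\operatorname{Re}\hat k(i\omega)/\kappa\le|\hat D^a(i\omega)|\le g(a).$$
Insert this into the formula for $\mathcal E$. ∎

### 3.4 Negative memory

If $\|k\|_1<\gamma$, then $\mathcal K+\|k\|_1$ is passive, so (1.1) has bounded variance by the proof of Theorem 3.1. The closures need twice as much friction.

**Theorem 3.5.**

(i) If $k$ is monotone and $\|k\|_1<\gamma/2$, then $\rho_N\ge\gamma-2\|k\|_1$ for all $N$, and $\sup_{N,t}\mathbb E|\tilde V_t|^2<\infty$.

(ii) Suppose $-\gamma<\kappa<-\gamma/2$, and put $\ell=\log\frac{|\kappa|}{\gamma-|\kappa|}>0$. Let $\nu_N$ be the largest real part of a root of
$$\prod_{n<N}\frac{z-n}{z+n+1}=-e^{-\ell}.\tag{3.7}$$
Then
$$\lim_{N\to\infty}\frac{\nu_N}{N^2}=\frac{\ell}{\ell^2+\pi^2},\qquad\text{and}\qquad \limsup_{t\to\infty}\frac{\log\mathbb E|\tilde V_t|^2}{\log t}=2\nu_N\quad\text{whenever }\nu_N>0 .$$

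*Proof.* (i) Here $\bar k=|k|$, so $\|\mathcal K_N\|_T\le2\|k\|_1$ by Theorem 2.1(ii). Apply the proof of Theorem 3.1 to the passive operator $\mathcal K_N+2\|k\|_1$, with friction $\gamma-2\|k\|_1$.

(ii) Put $z=N^2/w$. The product in (3.7) converges to $e^{-w}$, locally uniformly in $w\in\mathbb C$. By Hurwitz's theorem, the finite limit points of the roots are exactly $\ell+(2j+1)\pi i$, $j\in\mathbb Z$. Since $\operatorname{Re}(1/w)\le1/|w|$, unbounded roots do not affect the first limit, which follows.

Fix $N$, and write (1.3) as $t\dot{\mathbf c}=-A\mathbf c+v\mathbf 1$. Let $\mathbf m=((2n+1)\kappa)_{n<N}$ and $M=-A-\gamma^{-1}\mathbf 1\mathbf m^\top$. A number $z$ with $\operatorname{Re}z>0$ is an eigenvalue of $M$ exactly when $\mathbf c=(z+A)^{-1}\mathbf 1$ satisfies $\gamma+\kappa S_N=0$. For this vector,
$$1-S_{n+1}=\frac{z-n}{z+n+1}(1-S_n).$$
Since $1+\gamma/\kappa=-e^{-\ell}$, the eigenvalue condition is (3.7).

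Write $v=\tilde V$ and $y=\mathbf c+v\mathbf 1/(\gamma t)$. Because $m_n(t)\to\kappa$, the closure becomes
$$t\,dy=\big[(M+o(1))y+O(t^{-1})v\big]dt+\gamma^{-1}\sigma\mathbf 1\,dB,\qquad dv=\big[-(\gamma+o(1))v+O(1)y\big]dt+\sigma\,dB,$$
with deterministic coefficients.

Assume $\nu_N>0$, and let $\theta>0$ differ from the real part of every eigenvalue of $M$. Solving Lyapunov equations on the stable and unstable subspaces of $M-\theta$ gives a symmetric $\Lambda$ with
$$(M-\theta)^\top\Lambda+\Lambda(M-\theta)\succeq I.$$
It is negative definite if $\theta>\nu_N$ and has a positive direction if $\theta<\nu_N$. Put $F=\Lambda[y]-\eta v^2/t$. The drift of $F$, multiplied by $t$, is at least
$$2\theta F+(1-o(1))|y|^2+(2\eta\gamma-o(1))v^2-C\eta|v||y|-C\sigma^2/t .$$
For small $\eta$ and all $t$ beyond some $t_0$, this is at least $2\theta F-C\sigma^2/t$.

If $\theta>\nu_N$, Gronwall's inequality for $-\mathbb EF$ gives $\mathbb E|y|^2=O(t^{2\theta})$. The equation for $v$ then gives $\mathbb Ev^2=O(t^{2\theta})$.

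If $\theta<\nu_N$, take a solution $(v^*,y^*)$ of the noise-free system on $[t_0,\infty)$ with $F(t_0)>0$. Then $|y^*|\ge ct^\theta$. This rules out $v^*=o(t^\theta)$, which by (1.3) would imply $y^*=o(t^\theta)$.

The vector $(\tilde V_{t_0},\mathbf c(t_0))$ has positive definite covariance. Indeed, its entries are linearly independent functionals of the path, and given $V_0$ the law of the path is equivalent to that of $V_0+\sigma B$. The conditional mean of $\tilde V_t$ given this vector is the noise-free solution started from it. Hence $\mathbb E|\tilde V_t|^2\ge c\,v^*(t)^2$. Let $\theta\to\nu_N$ from both sides. ∎

## 4 Error analysis for second-order equations

We use the class of potentials of [1, 15], normalized so that $\min U=0$.

**Assumption 3.** $U(x)=\frac12R[x]+G(x)$, where $R\succeq\kappa_0I$ with $\kappa_0>0$, and $G$ is convex with $L_G$-Lipschitz gradient.

**Theorem 4.1.** Suppose Assumptions 1 and 3 hold, and put
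$$H(T)=\mathbb E\big[\tfrac12|V_0|^2+U(X_0)\big]+\tfrac T2\operatorname{Tr}(\sigma\sigma^\top).$$
For every $\gamma>0$ and $N\ge1$,
$$\gamma\int_0^T\mathbb E|\tilde V_t|^2dt\le H(T).\tag{4.1}$$
If moreover $L_G<\gamma^2$, then $Y=(X-\tilde X,V-\tilde V)$ satisfies
$$\mathbb E\sup_{t\le T}|Y_t|^2+\int_0^T\mathbb E|Y_t|^2dt\le C\,\delta_N(T)^2H(T),$$
where $C$ depends only on $\gamma$, $\kappa_0$ and $L_G$.

*Proof.* Itô's formula for $\frac12|\tilde V|^2+U(\tilde X)$ and the passivity of $\mathcal K_N$ give (4.1).

Write $Y=(Z,W)$, $\Gamma=\nabla G(X)-\nabla G(\tilde X)$ and $f=(\mathcal K_N-\mathcal K)\tilde V$. Then
$$\dot Z=W,\qquad \dot W=-\gamma W-RZ-\Gamma-\mathcal KW+f .$$
The function $\Phi=\frac12|W+\frac\gamma2Z|^2+\frac{\gamma^2}8|Z|^2+\frac12R[Z]$ satisfies
$$\dot\Phi=-\tfrac\gamma2|W|^2-\tfrac\gamma2R[Z]+\big(W+\tfrac\gamma2Z\big)\cdot(f-\Gamma-\mathcal KW).$$
Co-coercivity, $|\Gamma|^2\le L_G\,Z\cdot\Gamma$, gives $|W\cdot\Gamma|\le\frac{L_G}{2\gamma}|W|^2+\frac\gamma2Z\cdot\Gamma$.

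Both memory terms have a favorable sign after integration. For $K=Me^{-\lambda u}$ with $M\succeq0$, let $y=e^{-\lambda\cdot}*Z$. Since $Z_0=0$, we have $\mathcal KW=M\dot y$, and therefore
$$Z\cdot\mathcal KW=M[\dot y]+\tfrac\lambda2\tfrac d{dt}M[y],\qquad W\cdot\mathcal KW=\lambda M[\dot y]+\tfrac12\tfrac d{dt}M[\dot y].$$
Both have nonnegative time integrals, and this persists after mixing over $\mu$. Consequently,
$$\Phi(t)+\frac{\gamma^2-L_G}{2\gamma}\|W\|_t^2+\frac{\gamma\kappa_0}2\|Z\|_t^2\le\|W+\tfrac\gamma2Z\|_t\|f\|_t .$$
Young's inequality and Theorem 2.1(i) give $|Y_t|^2+\|Y\|_t^2\le C\delta_N(T)^2\|\tilde V\|_T^2$ for $t\le T$. Take the supremum and the expectation, and use (4.1). ∎

For $T\ge1$, the time-averaged mean-square error is thus $O(\delta_N(T)^2)$, with a constant that does not depend on the kernel.

## 5 Examples

### 5.1 Power-law kernels

Let $k(u)=(1+u)^{-\beta}$ with $\beta>0$. Then $\mu(d\lambda)=\lambda^{\beta-1}e^{-\lambda}d\lambda/\Gamma(\beta)$, and
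$$g(a)=\frac1{\Gamma(\beta)}\int_0^\infty\lambda^{\beta-2}e^{-\lambda-a/\lambda}d\lambda=e^{-(2+o(1))\sqrt a}\qquad(a\to\infty).$$
For $\beta\le1$ we take this integral as the definition of $g$. With $x=1/(1+u)$ and $y=(1+u)/(1+t)$, formula (2.6) becomes
$$m_n(t)=\frac{\Gamma(n+\beta)}{\Gamma(\beta)\,n!}\int_0^tx^\beta\Big(\frac{(1-x)(1-y)}{1-xy}\Big)^ndu .$$
Since $(1-xy)^2\ge(1-x^2)(1-y^2)$ and $\frac{1-x}{1+x}\le e^{-2x}$, the fraction in parentheses is at most $e^{-x-y}$. Substituting $\lambda=nx$ gives
$$\delta_N(t)\le C_\beta\,g\Big(\frac{(N-1)^2}{1+t}\Big)\qquad(N\ge2).$$

Let $N(T,\varepsilon)$ be the least $N$ for which $\sup_{t\le T}\mathbb E|V_t-\tilde V_t|^2\le\varepsilon^2$ in (1.1), with $\sigma\ne0$. For $\beta>1$, Theorem 3.1 and Corollary 3.4 give matching bounds:
$$N(T,\varepsilon)=\big(\tfrac12+o(1)\big)\sqrt T\,\log(1/\varepsilon),$$
as first $T\to\infty$ and then $\varepsilon\to0$. The leading constant does not depend on $\beta$. The upper bound also holds for the non-integrable kernels with $\beta\le1$.

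### 5.2 Negative kernels

Take $\gamma=3$ and $k=-b(1+u)^{-4}$, a negative multiple of the test kernel in [1]. With the weight $h=|k|$, the moment bound of [1, Section 3] applies for $0<b<9$.

By Theorem 3.5, all closures are stable for $b<9/2$. For $9/2<b<9$, the closure diverges for every large $N$, and the growth exponent tends to infinity as modes are added.

For $N=2$, equation (3.7) is $(1+r)z^2-(1-3r)z+2r=0$ with $r=e^{-\ell}$. Two modes therefore already diverge when $27/4<b<9$.

### 5.3 Oscillating kernels

Let $k=be^{-\varepsilon u}\cos u$ with $b,\varepsilon>0$. This kernel is positive definite, so $\mathcal K$ is passive and (1.1) has bounded variance. By (2.9), as $\varepsilon\to0$,
$$\Delta_{2\pi}(z)\to z+\gamma+\frac{bz}{z^2+1}\big(1-e^{-2\pi/z}\big)$$
locally uniformly in the right half-plane. Put $z=b^{1/3}w$, divide by $b^{1/3}$, and let $b\to\infty$. The limit $w+2\pi/w^2$ vanishes at $w=(2\pi)^{1/3}e^{i\pi/3}$.

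Two applications of Hurwitz's theorem show that, for every $\gamma>0$, there are $b$ and $\varepsilon$ for which Theorem 3.2(ii) applies. The variance of the closure then reaches $e^{cN^2}$. Complete monotonicity in Theorem 2.1 therefore cannot be weakened to positive definiteness.

## 6 Conclusion

The HiPPO closure preserves the dissipation of completely monotone memory for every $N$, and it stays accurate up to times of order $N^2$. For other kernels, stability of the original equation does not imply stability of the closure. The deciding object is the family $\Delta_a$, which interpolates between the exact equation and the memoryless one.

Three questions remain open. The criterion and the error profile are proved only for scalar first-order equations. We have not determined the behavior of the variance when $\rho=0$ but no $\Delta_a$ vanishes in the open half-plane. For nonlinear second-order equations, our bound at a fixed time carries a factor $1+T$ that the linear bound does not.

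## References

1. Q. Lang and J. Lu. Error analysis of generalized Langevin equations with approximated memory kernels. arXiv:2512.10256, 2025.
2. A. Gu, T. Dao, S. Ermon, A. Rudra and C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. NeurIPS, 2020. arXiv:2008.07669.
3. J. R. Park, J. J. Suh, Y. Hong and E. K. Ryu. Numerical analysis of HiPPO-LegS ODE for deep state space models. arXiv:2412.08595, 2024.
4. J. Goffinet, C. Hanks and D. E. Carlson. HiPPO Zoo: Explicit memory mechanisms for interpretable state space models. arXiv:2602.21340, 2026.
5. M. H. Duong and X. Shang. Accurate and robust splitting methods for the generalized Langevin equation with a positive Prony series memory kernel. J. Comput. Phys. 464, 2022.
6. G. Beylkin and L. Monzón. Approximation by exponential sums revisited. Appl. Comput. Harmon. Anal. 28, 2010.
7. Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
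8. K. Ito and R. Teglas. Legendre-tau approximations for functional differential equations. SIAM J. Control Optim. 24, 1986.
9. D. Kondaurov and E. Polyakov. Efficient simulation of the generalized Langevin equation using a basis of dynamically relevant histories for memory and noise. arXiv:2611.19128, 2026.
10. A. Brown, P. R. Halmos and A. L. Shields. Cesàro operators. Acta Sci. Math. (Szeged) 26, 1965.
11. Y. Hibino, M. Hitsuda and H. Muraoka. Construction of noncanonical representations of a Brownian motion. Hiroshima Math. J. 27, 1997.
12. L. Alili and C.-T. Wu. Müntz linear transforms of Brownian motion. Electron. J. Probab. 19, 2014.
13. G. Gripenberg, S.-O. Londen and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
14. V. Rabinovich, S. Roch and B. Silbermann. *Limit Operators and Their Applications in Operator Theory*. Birkhäuser, 2004.
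15. K. Schuh. Global contractivity for Langevin dynamics with distribution-dependent forces and uniform in time propagation of chaos. Ann. Inst. Henri Poincaré Probab. Stat. 60, 2024.
16. G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
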